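\documentclass[journal,onecolumn,12pt]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\eps}{\varepsilon_m}
\newcommand{\nZ}{n_{\rm Z}}

\begin{document}
\title{Grant Length for Scheduled Uplink IoT Traffic:\\ The Light-Neighbor Paradox in a Large Cell}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Under scheduled uplink (SC-UL) access, a device that wins a random access request transmits for $N$ slots or until its buffer is empty. How long must this grant be to rescue a cell that random access alone cannot serve? We study one cell with $m\to\infty$ devices and $q\sim\beta m$ resource blocks, keeping every interaction between its queues. Intercell interference is i.i.d.\ over time. Each device offers a non-vanishing load below one third of its share of the blocks, or below its whole share if $q=m$. Let $p$ be the success probability of a request when all devices contend, and let $N=p^{-\ell+o(1)}$. The cell is stable if $\ell>1$, and its throughput collapses if $\ell<1-\beta/2$. In between, up to exponentially small errors, every device obtains at least the smallest arrival rate in the cell, and none obtains more than any quantile of the arrival rates of level above $\ell$. Equal traffic is therefore carried, yet a device can lose throughput because its neighbors send less. The collapse and the lower bound assume either at most one new grant per slot or geometric grant lengths of mean $N$. For geometric grants with $q=m$ and $1/2<\ell<1$, we find the exact quantile level at which throughput is capped, namely $2\ell-1$.
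\end{abstract}

\begin{IEEEkeywords}
Internet of Things, Grant-based access, Interacting queues, Stability analysis, Metastability, Capture.
\end{IEEEkeywords}

\section{Introduction}
\IEEEPARstart{A}{base} station (BS) has two main ways to collect packets from Internet-of-things (IoT) devices. With random access uplink (RA-UL), every packet goes through contention. With scheduled uplink (SC-UL), only a scheduling request (RA-SR) does. A successful request earns exclusive access transmission (EA-Tx) on one of $q$ resource blocks for $N$ slots, and the device returns the block early if it empties its buffer. Gharbieh \emph{et al.}~\cite{source} compared the two schemes in a spatiotemporal model. They found that SC-UL can tolerate more devices than RA-UL, and more with $N=6$ than with $N=3$. They left $N$ as a design parameter.

This paper asks how large $N$ has to be. Suppose that a request succeeds with probability $p$ when all devices contend. A device then waits $1/p$ slots for $N$ slots of service, which suggests that $N$ must be of order $1/p$. This guess misses two effects. First, a device that holds a grant has left the contention, so each grant makes the next one easier to obtain. Second, a device with little traffic returns its grant early and soon contends again. We show that the first effect can reduce the required length to about $p^{-1/2}$, and that the second can cancel the whole gain. Between these two lengths, a device is limited by its lightly loaded neighbors.

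\subsection{Related Work}
The spatiotemporal models of \cite{source,tcom} replace the interacting queues by one typical queue with memoryless success probabilities. The comparison of grant-based and grant-free procedures in \cite{zhou} also approximates the buffer dynamics. The closest study of the grant length is \cite{huang}, where one request buys a bounded batch of packets and each node is modeled as a vacation queue. Decoupling is asymptotically exact for slotted Aloha with attempt probabilities of order $1/m$ \cite{bmp}, but it can fail for backoff protocols \cite{cho,combes}.

Exact stability criteria for interacting queues \cite{szp,bjl} and the saturation rule of \cite{bf} rest on monotonicity, which SC-UL turns out to lack. Non-monotone stability regions are known for multiclass networks \cite{dumas}. The bistability of Aloha goes back to \cite{ch,kl}, and metastability of a cellular uplink is studied in \cite{aab}. To our knowledge, neither the critical grant length of the coupled SC-UL queues nor a throughput cap at a quantile of the offered traffic has been obtained before.

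\subsection{Contributions}
We analyze the protocol of \cite{source} in one large cell, under the interference and load assumptions of Section~\ref{sec:model}. We treat both its fixed $N$-slot timer and a memoryless variant.
\begin{itemize}
\item Theorem~\ref{th:main} identifies two critical lengths, $p^{-(1-\beta/2)}$ and $p^{-1}$, where $\beta=\lim q/m$. Between them, equal traffic is carried up to an exponentially small deficit, while a device that offers a fixed amount more than all the others is unstable. For the fixed timer, the collapse below the first length and the throughput guarantee between the two assume at most one new grant per slot.
\item Theorem~\ref{th:geo} concerns the memoryless timer. For equal traffic, the saturation throughput is the exact stability threshold for every $m$ and $q$, once $N$ exceeds an explicit constant. For unequal traffic, $q=m$ and $N=p^{-\ell+o(1)}$ with $1/2<\ell<1$, the throughput cap is the $(2\ell-1)$-quantile of the arrival rates.
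\end{itemize}

\subsection{Notation \& Organization}
For a bounded process $A(t)$, let $\av{A}=\limsup_{T\to\infty}T^{-1}\sum_{t<T}\E A(t)$. Events are identified with their indicators, and $x\vee y=\max\{x,y\}$. The positive constants $C,\kappa,\delta$ may change between occurrences. They do not depend on $m$, the individual arrival rates, or the initial distribution. We write $\eps$ for a quantity bounded by $e^{-\kappa m}$, and $\zeta>0$ is fixed and arbitrarily small. Asymptotic statements hold for all large $m$.

Section~\ref{sec:model} gives the model and Section~\ref{sec:analysis} the analysis. Section~\ref{sec:num} illustrates the results, and Section~\ref{sec:concl} concludes. The longer proofs are in the Appendix.

\section{System Model and Assumptions}\label{sec:model}

\subsection{Spatial \& Physical Layer Parameters}
Fix a BS and the $m$ devices that it serves. Under full path-loss inversion they reach the BS with a common mean power, normalized to one, so their positions play no role. The fading gains are unit-mean exponential variables, independent across devices and slots. The rest of the network enters as follows.

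\begin{assumption}\label{as:int}
The vector of noise-plus-intercell-interference powers on the request codes is strictly positive, i.i.d.\ over slots, and independent of all other random inputs. Each scheduled transmission succeeds independently with probability $s\in(0,1]$.
\end{assumption}

Here $s$ is the probability $P_{\rm Tx}$ of \cite{source}. Assumption~\ref{as:int} is in force throughout. It keeps the memoryless approximation of \cite{source} for the other cells only.

\subsection{MAC Layer Parameters}
In each slot, device $i$ independently receives a packet with probability $a_i\in(0,1)$. Its load is $u_i=a_i/s$, and its infinite buffer contains $Q_i(t)$ packets at the start of slot $t$. For $0<y\le1$, let $a[y]$ be the $\lceil ym\rceil$-th smallest arrival rate. The extreme rates are $a_{\min}$ and $a_{\max}$.

\subsection{SC-UL Scheme}
A device with an empty buffer is \emph{idle}. Any other device is either \emph{requesting} or \emph{holding} a grant. Let $X(t)$ and $Y(t)$ be the numbers of requesters and holders, and let $I_i(t)$ indicate that $i$ holds. There are $q\le m$ resource blocks.

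\subsubsection{RA-SR Phase}
Every requester picks one of $\nZ$ codes uniformly at random. The strongest request on a code is decoded if its signal-to-interference-plus-noise ratio (SINR) exceeds $\theta>0$. Decoded requests are granted in uniformly random order while blocks are available, and a grant takes effect in the next slot. All other requesters try again. We also allow a BS that stops after the first grant of each slot.

\subsubsection{EA-Tx Phase}
A holder makes one transmission per slot. We consider two timers.
\begin{itemize}
\item The \emph{fixed timer} of \cite{source} expires after $N$ slots. A block is available for a new grant if it is unused or its holder is in its last slot.
\item The \emph{memoryless timer} expires independently with probability $1/N$ at the end of each slot. The BS cannot foresee this, so only unused blocks are available.
\end{itemize}
At the end of a slot, a holder whose buffer is empty returns its block and becomes idle. Any other holder whose timer has expired becomes a requester. So does an idle device that has received a packet.

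The buffers, statuses and timers form a Markov chain. The cell is \emph{stable} if this chain reaches the empty state in finite mean time from every state with finite buffers. Starting from any such state, let $T_i^-$ and $T_i^+$ be the lower and upper limits of the throughput $sT^{-1}\sum_{t<T}\E I_i(t)$. We always have $T_i^+\le a_i$. If $T_i^+<a_i$, then $\E Q_i(t)$ grows linearly and the cell is unstable.

In the analysis we also allow $Q_i=\infty$ and then call $i$ \emph{backlogged}. The extended state space is compact and the transition kernel is continuous. Hence every limit of time-averaged distributions, over horizons tending to infinity, is invariant.

\subsection{RA-UL Transmission}
Let $f(x)$ be the probability that at least one of $x$ simultaneous requests is decoded, with $f(0)=0$, and put
\[
\gamma=1-\frac{\theta}{(1+\theta)\nZ},\qquad c=\ln(1/\gamma).
\]
By Lemma~\ref{lem:cap} below, a given device succeeds with probability $p=\Theta(\gamma^m)$ when all $m$ contend. This is also the saturation throughput of RA-UL on the same channel, so RA-UL cannot serve a large cell at any fixed arrival rate. In RA-UL, removing a transmitter never spoils another transmission, so lighter neighbors can only help.

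\subsection{Methodology of Analysis}
The following scaling is used everywhere except in Lemmas~\ref{lem:cap}, \ref{lem:prod}, \ref{lem:exact}, \ref{lem:inv} and the first claim of Theorem~\ref{th:geo}.

\begin{assumption}\label{as:scale}
The parameters $\theta,\nZ,s$ and the interference law are fixed. As $m\to\infty$,
\[
q/m\to\beta\in(0,1],\qquad \frac{\ln N}{cm}\to\ell\in(0,\infty).
\]
All loads lie in a fixed interval $[u_-,u_+]$ with $u_->0$. Either $u_+<\beta/3$, or $q=m$ and $u_+<1$.
\end{assumption}

The next assumption is used only where it is named.

\begin{assumption}\label{as:one}
The timer is memoryless, or the BS issues at most one grant per slot. The latter is automatic if $\nZ=1$.
\end{assumption}

We first solve the backlogged cell. We then study \emph{jams}, which are very long periods in which most devices request and almost no request is decoded. A cell in which too many buffers are short falls into a jam far sooner than it leaves one. Any large group of devices therefore almost always contains a long queue. All long queues are served at the same rate, so this rate cannot exceed the arrival rates in the group.

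\section{Performance Analysis}\label{sec:analysis}

\subsection{Request Channel Analysis}

\begin{lemma}\label{lem:cap}
For $x\ge1$ we have $x\gamma^x/C\le f(x)\le Cx\gamma^x$, and at least $j$ of $x$ requests are decoded with probability at most $(Cx\gamma^x)^j$. Moreover, $f_*=\sup_xf(x)<1$. Consequently,
\begin{equation}\label{eq:mono}
1-f(x')\ge e^{-Cf(x)}\qquad\text{for }x'\ge x\ge1 .
\end{equation}
\end{lemma}
\begin{proof}
Let $W$ be the noise plus intercell interference on a random code. A given request has SINR above $\theta$ with probability $\gamma^{x-1}\E e^{-\theta W}$. Indeed, each other request shares its code with probability $1/\nZ$ and then contributes a factor $1/(1+\theta)$. A code yields a decoding exactly when some request on it exceeds $\theta$, and at most $1+1/\theta$ requests on one code can do so. This gives the bounds on $f$.

Given $j\le\nZ$ requests on distinct codes, all exceed $\theta$ with probability at most $(1-j(1-\gamma))^{x-j}\le\gamma^{j(x-j)}$. A union bound gives the second claim. Since $W>0$, we have $f(x)<1$, and $f(x)\to0$, so $f_*<1$. Finally, $x'\gamma^{x'}\le Cx\gamma^x$, which gives \eqref{eq:mono}.
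\end{proof}

Requesters are exchangeable. Hence, when a block is available, each of them obtains a grant with probability at least $f(X)/X$.

\subsection{Queueing Theory Analysis}

\subsubsection{The Backlogged Cell}
The first result is a discrete-time instance of the insensitivity of loss systems \cite{kelly}.

\begin{lemma}\label{lem:prod}
Suppose that all devices are backlogged, the timer is fixed, and at most one grant is issued per slot. The stationary distribution of $Y$ is
\begin{equation}\label{eq:prod}
\pi_y=\pi_0\binom Ny\prod_{j=0}^{y-1}\frac{f(m-j)}{1-f(m-j-1)},\qquad 0\le y\le\min\{q,N\}.
\end{equation}
\end{lemma}
\begin{proof}
Let $b_r$ indicate that a grant was issued $r$ slots ago. The word $(b_1,\dots,b_N)$ is a Markov chain whose weight is $Y$. It can always reach the zero word, so its stationary law is unique. Give each word of weight $y$ the mass $g(y)$, where $g(y)$ is the product over $j$ in \eqref{eq:prod}.

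Let $z=(b_1,\dots,b_{N-1})$ have weight $y<q$. The word $(z,b_N)$ moves to $(1,z)$ with probability $f(m-y-b_N)$ and otherwise to $(0,z)$. The balance equations at these two words both reduce to
\[
g(y+1)\,(1-f(m-y-1))=g(y)f(m-y),
\]
which holds. If $z$ has weight $q$, the only transition into $(0,z)$ is from $(z,0)$, and it has probability one.
\end{proof}

\begin{lemma}\label{lem:sat}
(a) Let Assumption~\ref{as:one} hold and let all devices be backlogged. Then $\av{Y>0}\le\eps$ if $\ell<1-\beta/2$, and $\av{Y<q}\le\eps$ if $\ell>1-\beta/2$.

(b) Let the timer be memoryless, $q=m$ and $1/2<\ell<1$. If at most $(2\ell-1-\zeta)m$ devices are not backlogged, then $\av{I_i=0}\le\eps$ for every backlogged $i$.
\end{lemma}
\begin{proof}
See Appendix~\ref{app:sat}.
\end{proof}

\subsubsection{Jams}
Put
\[
M=m^{3/2},\qquad B=N^2,\qquad G=N^3 .
\]
A state is \emph{slow} if $Nf(X\vee1)\le M$. For $\ell<1$, fix $\lambda\in(\ell,1)$. A \emph{jam} starts in any slot with $X=m$ in which no jam is already in progress. It lasts up to, but not including, the next slot with $X\le\lambda m$. Let $r=\av{\text{a jam starts}}$.

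\begin{lemma}\label{lem:jam}
Let $\ell<1$. For every initial distribution and every device $i$,
\[
r\le e^{-\kappa m^2},\qquad \av{\text{slow, no jam}}\le e^{-\kappa m^2},\qquad \av{\text{jam},\,Q_i\le mG}\le\eps .
\]
For the memoryless timer,
\begin{equation}\label{eq:rate}
\ln r\le-\frac{cm^2}{2}\left[(1-\ell)^2-(\lambda-\ell)^2\right]+o(m^2).
\end{equation}
\end{lemma}
\begin{proof}
See Appendix~\ref{app:jam}.
\end{proof}

The next lemma is the main step. It shows that a large group of devices cannot keep all its buffers short.

\begin{lemma}\label{lem:long}
Let $J$ be a set of $k$ devices. Then $\av{\max_{j\in J}Q_j\le mG}\le\eps$ in each of the following cases:

(a) $1-\beta/2<\ell<1$ and $k\ge(\ell+\zeta)m$;

(b) the timer is memoryless, $q=m$, $1/2<\ell<1$ and $k\ge(2\ell-1+\zeta)m$.
\end{lemma}
\begin{proof}
See Appendix~\ref{app:long}.
\end{proof}

\subsubsection{Comparison of Devices}
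Given the state in slot $t$, let $h_i$ be the expected fraction of the slots $t,\dots,t+B-1$ in which $i$ holds. Let $\psi$ be the probability that one of these slots is slow. Then $T_i^+=s\av{h_i}$, and a finite $Q_i$ has drift $sB(u_i-h_i)$ over these slots. Call a queue \emph{long} if it exceeds $B$. Let $h_*$ be the value of $h_j$ for a longest queue $j$ if that queue is long, and let $h_*=1$ otherwise.

\begin{lemma}\label{lem:share}
If queues $i$ and $j$ are long, then $|h_i-h_j|\le C/N$. If queue $i$ is long, then $h_i\ge u_++\delta-\psi$.
\end{lemma}
\begin{proof}
See Appendix~\ref{app:share}.
\end{proof}

\begin{lemma}\label{lem:dom}
Let $\ell<1$. For every initial distribution and every $i$, we have $\av{h_i-h_*}\le\eps$.
\end{lemma}
\begin{proof}
Let $\eta=e^{-Q_i/G}$ and write
\[
h_i-h_*=(1-\eta)(h_i-h_*)+\eta(h_i-u_i)+\eta(u_i-h_*).
\]
The first term is at most $C/N$. This follows from Lemma~\ref{lem:share} if queue $i$ is long, and from $1-\eta\le B/G$ otherwise.

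The bounded function $G(1-\eta)$ has $B$-slot drift $\eta sB(u_i-h_i)+O(B^2/G)$. This drift averages to zero, so $\av{\eta(h_i-u_i)}\le C/N$.

The third term is at most $\eta\psi$ by Lemma~\ref{lem:share}. Suppose that one of the slots $t,\dots,t+B-1$ is slow. Then that slot is outside a jam, or a jam starts in this window, or slot $t$ is in a jam. Hence
\[
\av{\eta\psi}\le B\av{\text{slow, no jam}}+Br+\av{\text{jam},\,Q_i\le mG}+e^{-m},
\]
and Lemma~\ref{lem:jam} completes the proof.
\end{proof}

The set of backlogged devices never changes. Every invariant law is therefore a mixture of \emph{pure} invariant laws, under which this set is deterministic.

\begin{lemma}\label{lem:inv}
(a) Under a pure invariant law, $\E I_j=u_j$ for every $j$ that is not backlogged.

(b) $T_i^-/s$ is at least the infimum of $\E I_i$ over pure invariant laws.

(c) If $\E I_i>u_i$ for every pure invariant law and every $i$ backlogged under it, then the cell is stable.
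\end{lemma}
\begin{proof}
For (a), the mean drift of $\min\{Q_j,K\}$ is zero, and we let $K\to\infty$. For (b), take a limit of time-averaged distributions along horizons that attain $T_i^-$.

For (c), there is $\delta>0$ such that, for all large $T$ and from every state with $Q_i=\infty$, device $i$ holds in at least $(u_i+\delta)T$ of the next $T$ slots on average. Otherwise a limit of time-averaged distributions would contradict the hypothesis. Fix one such $T$ for all $i$. A queue above $T$ acts as a backlogged one for $T$ slots. The $T$-slot drift of $\sum_iQ_i^2$ is thus at most
\[
3mT^2-2s\delta T\sum_{i:\,Q_i>T}Q_i,
\]
which is below $-1$ outside a finite set. The empty state is reachable from every finite state, so Foster's criterion \cite{mt} gives stability.
\end{proof}

For the memoryless timer, a backlogged device does strictly better than any other.

\begin{lemma}\label{lem:exact}
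Let the timer be memoryless, and consider a pure invariant law under which $i$ is backlogged and $j$ is not. If $N>1+1/(1-f_*\vee a_j)$, where $f_*\vee a_j$ is evaluated first, then $\E I_i>u_j$.
\end{lemma}
\begin{proof}
See Appendix~\ref{app:exact}.
\end{proof}

\subsection{Throughput \& Stability Assessment}

\subsubsection{Critical Grant Lengths}

\begin{theorem}\label{th:main}
Let Assumptions~\ref{as:int} and \ref{as:scale} hold, with either timer.

(i) If $\ell<1-\beta/2$ and Assumption~\ref{as:one} holds, then $T_i^+\le\eps$ for all $i$.

(ii) If $1-\beta/2<\ell<1$ and $0<\zeta<1-\ell$, then
\[
T_i^+\le a[\ell+\zeta]+\eps\qquad\text{for all }i.
\]
If Assumption~\ref{as:one} also holds, then $T_i^-\ge a_{\min}-\eps$ for all $i$.

(iii) If $\ell>1$, then the cell is stable.
\end{theorem}
\begin{proof}
\emph{Part (i).} In the backlogged cell, the statuses and timers form a finite chain that can always reach $X=m$. By symmetry, the throughput of each device converges almost surely to
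\begin{equation}\label{eq:astar}
a^*=s\,\E Y/m,
\end{equation}
where the mean is the stationary one. Lemma~\ref{lem:sat} gives $a^*\le\eps<a_{\min}$.

The real cell evolves like the backlogged one while no buffer is empty. Since $a^*<a_{\min}$, there is $K$ such that, once all queues exceed $K$, none ever empties with probability at least $1/2$. For fixed $m$, such a state is reached from any state in bounded time with probability bounded below. It suffices that nothing is decoded, all timers expire, and packets keep arriving. Hence buffers are almost surely empty in only finitely many slots, and $T_i^+=a^*$.

\emph{Upper bound in (ii).} Let $J$ consist of the $\lceil(\ell+\zeta)m\rceil$ devices with the smallest rates, and let $u_J$ be their largest load. Consider
\[
\Phi=G\ln\sum_{j\in J}e^{Q_j/G}\ge0 .
\]
Its gradient is a probability vector $(w_j)$ with $w_j\propto e^{Q_j/G}$. By Taylor's formula, its $B$-slot drift is at most $sB\sum_jw_j(u_j-h_j)+B^2/G$. Since $\Phi$ is nonnegative and initially finite, summing the drift over time gives
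\[
\Big\langle\sum_{j\in J}w_jh_j\Big\rangle\le u_J+C/N .
\]
When $\max_{j\in J}Q_j>mG$, the queues that are not long have total weight at most $me^{1-m}$. Lemma~\ref{lem:share} then gives $\sum_jw_jh_j\ge h_*-\eps$. By Lemma~\ref{lem:long}, the remaining states have frequency at most $\eps$. Thus $\av{h_*}\le u_J+\eps$, and Lemma~\ref{lem:dom} yields $T_i^+\le su_J+\eps$.

\emph{Lower bound in (ii).} By Lemma~\ref{lem:inv}(b), it suffices to bound $\E I_i$ under a pure invariant law. If $i$ is not backlogged, then $\E I_i=u_i$. If all devices are backlogged, then $\E I_i\ge q/m-\eps>u_+$ by Lemma~\ref{lem:sat}. In the remaining case, $i$ is backlogged and some $j$ is not. Lemmas~\ref{lem:share} and \ref{lem:dom} then give
\[
u_j=\E h_j\le\E h_*+\eps\le\E I_i+\eps .
\]

\emph{Part (iii).} Here $Nf(X\vee1)\ge N\gamma^m/C>M$, so no state is slow. By Lemma~\ref{lem:share}, every long queue has $h_i\ge u_++\delta$. The drift argument in Lemma~\ref{lem:inv}(c) applies with $T=B$.
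\end{proof}

\subsubsection{Exact Results for the Memoryless Timer}

\begin{theorem}\label{th:geo}
Let Assumption~\ref{as:int} hold and let the timer be memoryless.

(i) Suppose that all rates equal $a$ and that $N>1+1/(1-\max\{f_*,a\})$. For every $m$ and $q$, the cell is stable if $a<a^*$ and unstable if $a>a^*$, with $a^*$ as in \eqref{eq:astar}. In particular, under Assumption~\ref{as:scale}, equal traffic is stable whenever $\ell>1-\beta/2$.

(ii) Let Assumption~\ref{as:scale} hold with $q=m$ and $1/2<\ell<1$, and let $0<\zeta<\min\{2\ell-1,1-\ell\}$. Then, for all $i$,
\[
\min\{a_i,\,a[2\ell-1-\zeta]\}\le T_i^-\le T_i^+\le\min\{a_i,\,a[2\ell-1+\zeta]+\eps\}.
\]
The cell is stable if $a[2\ell-1-\zeta]=a_{\max}$.
\end{theorem}
\begin{proof}
\emph{Part (i).} Let $a<a^*$, and let $i$ be backlogged under a pure invariant law. If all devices are backlogged, then $s\E I_i=a^*>a$. Otherwise $s\E I_i>a$ by Lemma~\ref{lem:exact}. Lemma~\ref{lem:inv}(c) gives stability. If $a>a^*$, the argument for Theorem~\ref{th:main}(i) gives $T_i^+=a^*<a$. The last claim follows from Lemma~\ref{lem:sat}(a).

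\emph{Part (ii).} For the upper bound, repeat the proof in Theorem~\ref{th:main}(ii) with $|J|=\lceil(2\ell-1+\zeta)m\rceil$, using case (b) of Lemma~\ref{lem:long}.

For the rest, let $i$ be backlogged under a pure invariant law. If at most $(2\ell-1-\zeta)m$ devices are not backlogged, then $\E I_i\ge1-\eps>u_+$ by Lemma~\ref{lem:sat}(b). Otherwise one of these devices has rate at least $a[2\ell-1-\zeta]$, and Lemma~\ref{lem:exact} applies to it. In both cases $s\E I_i>a[2\ell-1-\zeta]$. Lemma~\ref{lem:inv} gives the lower bound and the stability claim.
\end{proof}

\begin{corollary}[Light-neighbor paradox]
Let Assumptions~\ref{as:int}--\ref{as:one} hold with $1-\beta/2<\ell<1$, and fix $a<a'$ in $[su_-,su_+]$. If all devices have rate $a'$, then each obtains at least $a'-\eps$, and the cell is stable if the timer is memoryless. If all devices but one lower their rate to $a$, then the throughput of the remaining device is within $\eps$ of $a$, and the cell is unstable.
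\end{corollary}
\begin{proof}
Apply Theorems~\ref{th:main}(ii) and \ref{th:geo}(i). In the second scenario, $a[\ell+\zeta]=a_{\min}=a$.
\end{proof}

\begin{remark}
The paradox disappears if devices with empty buffers keep requesting and send dummy packets. The cell then behaves as if backlogged. Under Assumption~\ref{as:one}, Lemma~\ref{lem:sat} offers each device the service rate $sq/m-\eps$ for every $\ell>1-\beta/2$. The cost is energy and interference to other cells.
\end{remark}

\section{Numerical Results}\label{sec:num}
The figures in this section are evaluations of the formulas above, not simulations.

The transition in Lemma~\ref{lem:sat} is already sharp in a small cell. Take $m=q=20$, $\nZ=1$, $\theta=0$~dB and $\E e^{-\theta W}=1/2$. Then $f(x)=x2^{-x}$ and $1/p=2^{20}\approx10^6$. By \eqref{eq:prod}, a device in the backlogged cell holds a grant about $0.7\%$ of the time when $N=1000$, and about $99.9\%$ of the time when $N=2000$. The guess in the Introduction predicts $Np\approx0.2\%$ in the second case.

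To illustrate the cap, take the memoryless timer with $q=m\to\infty$ and loads spread evenly over $[0.1,0.5]$. For $1/2<\ell<1$, Theorem~\ref{th:geo} caps the carried load of every device at $0.1+0.4(2\ell-1)$. At $\ell=3/4$, the queues of the heavier half grow without bound, although only a quarter of the data capacity is used.

For comparison, one may formally apply the decoupling of \cite{source} to a large cell with common load $u$. Each device then requests independently with probability $1-u-o(1)$, so a request succeeds with probability $(\gamma+u(1-\gamma))^{m+o(m)}$. The predicted threshold is $\ell=\ln(\gamma+u(1-\gamma))/\ln\gamma$. It depends on the load and not on $\beta$, whereas the true threshold depends on $\beta$ and not on the load. For $\gamma=1/2$, $u=1/4$ and $q=m$, the prediction is $0.68$. The true value is $1/2$ for equal traffic, and it is $1$ if a single device offers any fixed amount more.

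\section{Conclusions}\label{sec:concl}
A grant in SC-UL both carries data and removes a device from contention. For one large cell under Assumptions~\ref{as:int}--\ref{as:one}, the second role lowers the critical grant length from $p^{-1}$ to $p^{-(1-\beta/2)}$ when traffic is equal. Between these lengths, throughput is capped by a quantile of the offered traffic, however many resource blocks are spare. A full-buffer test is therefore not a worst-case test for SC-UL, and a grant length chosen for identical devices can fail when most of them send less.

Some cases are not settled here. For the fixed timer, we have only bracketed the quantile between levels $0$ and $\ell$, and for $\ell<1$ we have shown an exponentially small deficit under equal traffic, not positive recurrence. For that timer, the collapse and the lower bound also require one grant per slot. The asymptotic results make no claim about short grants such as $N=3$ or $6$, or about feedback between cells.

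\appendices

\section{Proof of Lemma~\ref{lem:sat}}\label{app:sat}
\emph{Fixed timer.} By \eqref{eq:prod} and Lemma~\ref{lem:cap}, the ratio $\pi_{j+1}/\pi_j$ is within a factor $Cm$ of $N\gamma^{m-j}$. Put $A=N\gamma^{m-q/2}=e^{cm(\ell-1+\beta/2)+o(m)}$. Multiplying the ratios gives
\[
\pi_y/\pi_0\le(CmA)^y,\qquad \pi_y/\pi_q\le(Cm/A)^{q-y}.
\]
This proves (a) for the fixed timer.

\emph{A level-crossing bound.} Let $Z(t)$ be a bounded, nonnegative, integer-valued function of the state. Suppose that from any state with $Z=z$, it rises by at least $j$ with probability at most $b_{z+1}\cdots b_{z+j}$. Suppose also that, for $z\ge1$, it falls with probability at least $d_z\in(0,1]$. The numbers of upward and downward crossings between $z-1$ and $z$ differ by at most one, so
\[
d_z\av{Z=z}\le\sum_{y<z}\av{Z=y}\,b_{y+1}\cdots b_z .
\]
Induction on $z$ gives
\begin{equation}\label{eq:cross}
\av{Z=z}\le\prod_{y=1}^z\frac{2b_y}{d_y}.
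\end{equation}

\emph{Memoryless timer.} First let $Z=m-X$, with arbitrary buffers. It rises only through decodings, so we may take $b_y=Cm\gamma^{m-y}$. Any non-requester becomes a requester with probability at least $su_-/N$, independently of the decodings. We may therefore take $d_y=(1-f_*)su_-/N$, and \eqref{eq:cross} becomes
\begin{equation}\label{eq:free}
\av{X=m-z}\le\big(CmN\gamma^{m-z/2}\big)^z .
\end{equation}
In the backlogged cell, $m-X=Y\le q$. This proves the first claim of (a).

Next suppose that exactly $k<q$ devices are not backlogged. Let $Y'$ be the number of backlogged holders, and let $Z=(q-k-Y')\vee0$. A rise by $j$ needs $j$ expiries, so we may take $b_y=m/N$. If $Z=z\ge1$, then a block is available, some backlogged device is requesting, and $X\le m-q+k+z$. With probability at least $d_z=\gamma^{m-q+k+z}/C$, that device obtains a grant and no timer expires. Since $z\le q-k$, \eqref{eq:cross} gives
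\[
\av{Z=z}\le\left(\frac{Cm}{N\gamma^{m-(q-k)/2}}\right)^z .
\]
The base is exponentially small if $k=0$ and $\ell>1-\beta/2$, which completes (a). It is also exponentially small if $q=m$ and $k\le(2\ell-1-\zeta)m$. In that case $Z=0$ means that every backlogged device holds, which proves (b).

\section{Proof of Lemma~\ref{lem:jam}}\label{app:jam}
Given the past, a slot has both $X>\lambda m$ and a decoding with probability at most $p_\lambda=Cm\gamma^{\lambda m}$. Note that $Np_\lambda\le\eps$.

\emph{Step 1: jams rarely end.} The numbers of starts and ends differ by at most one. In the first slot after a jam, $\lambda m-\nZ<X\le\lambda m$. For the memoryless timer, \eqref{eq:free} with $z=(1-\lambda)m+O(1)$ therefore gives \eqref{eq:rate}.

For the fixed timer, let $t$ be the first slot after a jam. At least $(1-\lambda)m$ devices are not requesting in slot $t$, and each obtained a grant during the jam. If its latest grant is more than $2N$ slots old, such a device has been idle without arrivals for the last $N$ slots. The probability that some device has no arrival in these slots is at most $m(1-su_-)^N$. Otherwise, at least $(1-\lambda)m/\nZ$ of the last $2N$ slots had $X>\lambda m$ and a decoding. A union bound gives
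\[
r\le m(1-su_-)^N+(2Np_\lambda)^{(1-\lambda)m/\nZ}\le e^{-\kappa m^2}.
\]

\emph{Step 2: forcing a jam.} Suppose that from every state in a set $S$, the chain reaches $X=m$ within $D$ slots with probability at least $\alpha$. If no jam was in progress, one starts within those slots. Hence
\begin{equation}\label{eq:force}
\av{S,\ \text{no jam}}\le Dr/\alpha .
\end{equation}

For a set $J$ of devices, put $U=\max_{j\in J}Q_j$ and $L=\min\{N,1+U\}$. Call a state \emph{$J$-exposed} if $Lf(X\vee1)\le M$. We claim the following.
\begin{quote}
(E) From a $J$-exposed state, all devices of $J$ are requesting after $D=\lceil CL\ln m\rceil$ slots, with probability at least $e^{-o(m^2)}$.
\end{quote}

To prove (E), first run the chain with all decodings suppressed. A holder in $J$ stops holding within $D/2$ slots, except with probability $1/(4m)$. If $L=N$, this is ensured by its timer. If $L=1+U$, it follows from Hoeffding's inequality, since the queue of a holder has drift at most $-s(1-u_+)$. If the device is then idle, it receives a packet in the remaining slots, except with probability $1/(4m)$. Thus all of $J$ is requesting at time $D$ with probability at least $1/2$.

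Along this run $X$ never decreases. Given the arrivals, deliveries and timers, \eqref{eq:mono} shows that the real chain has no decoding with probability at least $e^{-CDf(X\vee1)}\ge e^{-CM\ln m}$. This proves (E).

A slow state is $J$-exposed when $J$ is the whole cell. Since $D=e^{O(m)}$, (E) and \eqref{eq:force} give $\av{\text{slow, no jam}}\le e^{-\kappa m^2}$.

\emph{Step 3: queues grow during jams.} Now let $D=\lceil4mG/(su_-)\rceil$. Apart from a set of frequency at most $Dr$, a jam slot is preceded by $D$ slots of the same jam. On this event, device $i$ can use only a grant that it held at the start of these $D$ slots, and grants issued during them while $X>\lambda m$. Their expected total duration is at most $N+DNp_\lambda\le D\eps$.

By the inequalities of Markov and Hoeffding, except with probability $\eps$, device $i$ delivers at most $su_-D/4$ packets in these slots and receives at least $3su_-D/4$. Its queue then exceeds $mG$.

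\section{Proof of Lemma~\ref{lem:long}}\label{app:long}
Let $U=\max_{j\in J}Q_j$, and start from any state with $U\le mG$. We show that a jam can be forced at a cost that is small compared with $1/r$.

\emph{Step 1: the queues drain until the state is exposed.} We claim that a $J$-exposed state is reached within $e^{O(m)}$ slots with probability at least $1/2$. Put $\omega=0$ if $q=m$, and $\omega=2/q$ otherwise. We use the potential
\[
V=U+\omega\sum_{l\in J}Q_l ,
\]
which combines the largest job and the total work as in Graham's scheduling bound \cite{graham}. Note that $U\le V\le CU$.

Fix $j\in J$ with a nonempty buffer. Call a slot \emph{wasted} if $j$ is requesting while a block is available. The variable $V_j=Q_j+\omega\sum_{l\in J}Q_l$ has increments bounded by $C$, and its one-slot drift is at most
\[
s\Big[u_+(1+\omega m)-I_j-\omega\sum_{l\in J}I_l\Big].
\]
By Assumption~\ref{as:scale}, $u_+(1+\omega m)$ is bounded away from $1$ from below.

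In a slot that is not wasted, either $I_j=1$, or $j$ is requesting and there are $q$ holders. The latter requires $q<m$, so we are in case (a) and $m-k\le q/2$. At least $q/2$ holders then belong to $J$, which gives $\omega\sum_{l\in J}I_l\ge1$. Hence there is $\delta\in(0,1)$, fixed for this step, such that the drift is at most $-\delta$ in every slot that is not wasted. It is at most $1$ in a wasted slot.

Start from a state that is not $J$-exposed and has $U=U_0$. Then $U_0>M-1$. Run the chain for $\Delta=\lfloor U_0/4\rfloor$ slots, stopping if it becomes $J$-exposed. Consider any $j\in J$ whose initial queue is at least $U_0/2$. This queue stays nonempty, and we have the following two estimates.
\begin{itemize}
\item The number of grants to $j$ exceeds the number of its expiries by at most one. It is therefore at most $m^{1/4}(1+\Delta/N)$. This is certain for the fixed timer. For the memoryless timer it fails with probability at most $e^{1-m^{1/4}}$, by Chernoff's bound.
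\item Each wasted slot gives $j$ a grant with conditional probability at least $f(X)/m\ge\sqrt m/\min\{N,2U_0\}$. A binomial variable with this success probability and $\lceil\delta\Delta/4\rceil$ trials has mean at least $\sqrt m\,(1+\Delta/N)/C$. It exceeds $m^{1/4}(1+\Delta/N)$, except with probability $e^{-\sqrt m/C}$.
\end{itemize}
Outside these exceptional events, fewer than $\delta\Delta/4$ slots are wasted. If the run is not stopped, the drifts of $V_j$ then sum to at most $-\delta\Delta/2$. By Azuma's inequality, $V_j$ falls by at least $\delta\Delta/4$, except with a further probability $e^{-\Delta/C}$.

Queues change by at most one per slot. The longest queue of $J$ at time $\Delta$ therefore started at $U_0/2$ or above. A union bound over $j$ shows that, with probability at least $1-m^{-2}$, either the run is stopped or
\[
V(\Delta)\le V(0)-\delta\Delta/4\le(1-1/C)\,V(0).
\]
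Initially $V\le CmG=e^{O(m)}$, and every state with $V\le M-1$ is $J$-exposed. So $O(m)$ successive runs suffice, each of length at most $CmG$. This proves the claim.

Combining the claim with (E), the chain reaches $X\ge k$ within $e^{O(m)}$ slots with probability at least $e^{-o(m^2)}$.

\emph{Step 2: case (a).} A state with $X\ge(\ell+\zeta)m$ is slow. Applying (E) to the whole cell leads to $X=m$ at a further cost of $e^{-o(m^2)}$. By \eqref{eq:force},
\begin{equation}\label{eq:short}
\av{U\le mG,\ \text{no jam}}\le e^{-\kappa m^2}.
\end{equation}

\emph{Step 3: case (b).} From a state with $X=x\in[k,m)$, wait for $D=\lceil\min\{N,1/f(x)\}\rceil$ slots. With decodings suppressed, a given non-requester becomes a requester with probability at least $1-(1-su_-/N)^D\ge D/(CN)$. By \eqref{eq:mono}, the suppression costs only a constant factor. So $X$ exceeds $x$ after these slots with probability at least $C^{-1}\min\{1,1/(Nf(x))\}$.

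Multiplying over $x$, the chain climbs from $X\ge k$ to $X=m$ within $mN$ slots with probability at least
\[
\exp\Big\{-\sum_{x=k}^{m-1}\big((\ln N-cx)\vee0\big)-O(m\ln m)\Big\}
\ge\exp\Big\{-\frac{cm^2}2\big((1-\ell-\zeta)\vee0\big)^2-o(m^2)\Big\}.
\]
The statement of the lemma does not involve $\lambda$. Choose it so close to $\ell$ that
\[
(1-\ell)^2-(\lambda-\ell)^2>\big((1-\ell-\zeta)\vee0\big)^2 .
\]
Then \eqref{eq:rate} and \eqref{eq:force} give \eqref{eq:short} again.

In both cases, Lemma~\ref{lem:jam} applied to any $i\in J$ gives $\av{U\le mG,\ \text{jam}}\le\eps$. This completes the proof.

\section{Proof of Lemma~\ref{lem:share}}\label{app:share}
A long queue cannot empty in $B$ slots, so we may treat it as backlogged.

\emph{Equal service.} Once $i$ and $j$ are both requesting, their expected future holding times agree by symmetry. For the memoryless timer, this is also true once both hold. While exactly one of them holds, both are requesting in the next slot with probability at least $(1-f_*)/N$. Hence $B|h_i-h_j|\le CN$ for this timer.

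For the fixed timer, consider the slots before both are first requesting. Suppose that $i$ obtains consecutive grants in slots $t<t'$. Then $j$ holds in both slots, and $t'>t+N$, so $j$ obtains a grant in between. The same holds with $i$ and $j$ exchanged. The grants of the two devices therefore alternate, and their holding times differ by at most $3N$.

\emph{Minimum service.} Consider a period during which $i$ is requesting, cut off at the first slow slot or at the end of the window. In each of its slots, the probability that $i$ obtains a grant is at least $1/m$ times the expected number of grants issued. At most $m$ grants are therefore issued during the period, on average.

A slot with an available block ends the period with probability at least $f(X)/m\ge\sqrt m/N$. There are at most $N/\sqrt m$ such slots on average. Every other slot of the period has $q$ holders. They use either one of the at most $q$ grants in force initially or a grant issued during the period, and each grant lasts at most $N$ slots on average. There are thus at most $N(q+m)/q$ such slots on average, and none if $q=m$.

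Given the state at its start, the period has mean length at most $wN$. Here $w=m^{-1/2}$ if $q=m$, and $w=1+m/q+m^{-1/2}$ otherwise. Every period after the first follows an expiry, so the expected number of periods in the window is at most $2+Bh_i/N$. Counting the slots before the first slow one gives
\[
B(1-\psi)\le Bh_i+(2+Bh_i/N)\,wN .
\]
Hence $h_i\ge1/(1+w)-\psi-2/N$. If $q=m$, then $1/(1+w)\to1$. Otherwise its limit is $\beta/(1+2\beta)\ge\beta/3$. In both cases the limit exceeds $u_+$.

\section{Proof of Lemma~\ref{lem:exact}}\label{app:exact}
Put $b=N/(N-1)$. The hypothesis on $N$ gives $bf_*<1$ and $b<2-a_j$.

For a state in which $j$ is not idle, consider the auxiliary chain in which $j$ is made backlogged. Let $\tau$ be its first slot with $I_i=I_j$, and let
\[
v=\E\sum_{t<\tau}\big(I_i(t)-I_j(t)\big).
\]
As in Appendix~\ref{app:share}, $K=\sup|v|$ is finite. The function $v$ changes sign when the statuses of $i$ and $j$ are exchanged. Consequently, in the auxiliary chain,
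\begin{equation}\label{eq:poisson}
v=I_i-I_j+\E[v(\text{next state})]
\end{equation}
in every state, including those with $I_i=I_j$.

Start from a state with $I_i=1$ and $I_j=0$, and let $\tau_1$ be the first slot in which this fails. Then $\E\tau_1\le N$. We have $\tau_1=\tau$ unless the timer of $i$ expires in the very slot in which $j$ obtains a grant. Expiries are independent of the grants issued in the same slot, so this exception has probability at most $N^{-1}\min\{1,f_*\E\tau_1\}$.

It follows that $K\le N+K/N$, that is, $K\le bN$. It also follows that $v\ge(1-bf_*)\E\tau_1\ge0$ when only $i$ holds. By antisymmetry, $v\le0$ when only $j$ holds.

Return to the real chain. Put $\Phi=v$ when $j$ is not idle, and $\Phi=bI_i$ when it is. We claim that in every state
\begin{equation}\label{eq:sub}
I_i-I_j+\E[\Phi(\text{next state})]-\Phi\ge0 .
\end{equation}

Suppose first that $j$ is not idle. Then \eqref{eq:sub} differs from \eqref{eq:poisson} only on the event that $j$ holds and empties its buffer in this slot. On that event, condition on everything except the timer of $j$. If $i$ holds in the next slot, the auxiliary chain has mean next value at most $K/N\le b$. If $i$ does not hold, that mean is at most $0$. In both cases it is at most the next value of $\Phi$.

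Suppose next that $j$ is idle. It cannot hold in the next slot, so the next value of $\Phi$ is nonnegative. This settles the case $I_i=0$. If $I_i=1$, the left side of \eqref{eq:sub} is at least
\[
1-b+b(1-a_j)(1-1/N)=2-a_j-b>0 .
\]

The event that $i$ holds while $j$ is idle is reachable from every state with $Q_i=\infty$ and $Q_j<\infty$. It therefore has positive probability under the invariant law. Since $\Phi$ is bounded, averaging \eqref{eq:sub} gives $\E I_i>\E I_j=u_j$.

\end{document}
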